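# Dependency Structure Search Bayesian Optimization over Hidden Overcomplete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimization scales to many parameters when the objective is a sum of low-dimensional parts. However, regret guarantees typically need these parts to be known, aligned with one basis, or revealed by a Hessian oracle. We consider a sum of $M$ RBF Gaussian processes on $[-1,1]^D$, each depending on $d$ unknown linear features. The features may overlap, be nearly parallel, and far outnumber the parameters. Using only noisy function values inside the domain, our algorithm has regret $\sqrt T$ times a polynomial in $D$, $M$ and $(\ell+\log dT)^d$, where $\ell$ bounds the range of the features. It learns the linear relations among translates of the objective, and a Wegner-type estimate shows that one Gaussian sample path suffices to certify them. We also show that the same covariances require exponentially many queries under a non-Gaussian prior.

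## 1 Introduction

High-dimensional Bayesian Optimization (BO) relies on structure. A common choice is an additive decomposition, in which each summand depends on a few parameters. Since the decomposition is rarely known, it must be searched for while the objective is being optimized.

Rajpal et al. (2023) study this search for decision making models. They draw a dependency graph from the Erdős–Rényi model, place a Gaussian process (GP) on each maximal clique, and recover the graph from noisy Hessians. For the RBF kernel their algorithm, DSS-GP-UCB, has regret $(D\log T)^{O(\log D)}\sqrt T$. Since the Hessian of a value function cannot be observed, they substitute the Hessian of the policy, and leave a zeroth-order method to future work.

A second difficulty would remain even with exact Hessians. Policy parameters affect the value through derived quantities, such as the actions of a few interacting agents. These quantities mix the parameters, and there may be many more of them than parameters. Even under linear mixing, the dependency graph on the parameters is typically complete. With enough features the Hessians span all symmetric matrices, so no change of basis makes them sparse. The question behind dependency structure search is whether structure hidden in this way still lifts the curse of dimensionality.

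We show that it does. The obstacle is that random queries see little of the domain. A dense unit-norm feature has a range of order $\sqrt D$ on the cube, but varies only by order one across typical points. We therefore grow the explored region over a tree of coordinate blocks. At each node we find a few points whose values determine all other values in the block. Our contributions are the following:

- We prove $\sqrt T$ regret, with polynomial dependence on $D$ and $M$, for arbitrary unknown linear features (Theorem 1). No separation, genericity or identifiability is assumed.
- We bound the cost of having no structural model at all. For stationary kernels with exponential spectral tails, the reconstruction error is at most $(D\gamma_T\log T)^{O(\log D)}/\sqrt T$, where $\gamma_T$ is the information gain (Theorem 2).
- We show that the Gaussian prior is essential. With the same kernels, both the RKHS unit ball and a stationary non-Gaussian prior require $e^{\Omega(D)}$ queries (Theorem 3).

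## 2 Background

**Bayesian Optimization:** Let $\Theta=[-1,1]^D$ and $T\ge3$. A query $\theta_t\in\Theta$ returns $v(\theta_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\le1$. The cumulative regret is $R_T=\sum_{t\le T}(\max_\Theta v-v(\theta_t))$. The information gain is $\gamma_T=\sup\frac12\log\det(\mathbf I+\mathbf K)$, where $\mathbf K$ ranges over kernel matrices of $T$ points of $\Theta$, with repetitions allowed (Srinivas et al., 2010).

**Stationary priors:** We take $v$ to be a centered GP on $\mathbb R^D$ with covariance $k(x-x')$ and $k(0)\le1$. Write $k(x)=\int e^{i\langle\omega,x\rangle}d\mu(\omega)$, where $\mu$ is the spectral measure.

Let $[x]$ denote the point mass at $x$. A *measure* is a finite real combination $b=\sum_xb_x[x]$. Define

$$|b|=\sum_x|b_x|,\qquad v(b)=\sum_xb_xv(x),\qquad \hat b(\omega)=\sum_xb_xe^{i\langle\omega,x\rangle},\qquad \|b\|_p=\|\hat b\|_{L^p(\mu)}.$$

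Then $\operatorname{Var}v(b)=\|b\|_2^2$, and $\|b\|_p$ increases with $p$. With $*$ denoting convolution, Hölder's inequality gives

$$\|b*b'\|_p\le|b|\,\|b'\|_p,\qquad \|b*b'\|_p\le\|b\|_{2p}\|b'\|_{2p},\qquad \|b\|_4^2\le|b|\,\|b\|_2.\tag{1}$$

We write $|x|_2$ for the Euclidean norm and $Q_\rho=[-\rho,\rho]^D$. For a block $I$ of coordinates, $Q_\rho^I$ consists of the points of $Q_\rho$ that vanish outside $I$.

## 3 Related work

**Structure in high-dimensional BO:** Additive models were introduced to BO with disjoint coordinate groups (Kandasamy et al., 2015) and later with overlapping groups (Rolland et al., 2018). Djolonga et al. (2013) learn a single hidden subspace, and Li et al. (2016) use a restricted projection pursuit model. Ba et al. (2024) search for an orthogonal basis that makes the Hessians sparse. However, none of these results gives a regret bound for an unknown overcomplete family of features.

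**Learning features from queries:** The closest result is due to Liu (2025), who learns overcomplete sums of Lipschitz ridge functions in polynomial time. That work treats $d=1$, assumes separated directions, and queries far outside the region to be reconstructed. In contrast, we allow any $d$, need no separation, and stay inside $\Theta$. Under this last restriction, even one worst-case ridge function is intractable (Doerr and Mayer, 2021).

**Unknown priors:** Ziomek et al. (2025) and Sandberg and Haghir Chehreghani (2025) select among finitely many GP priors. However, their bounds are polynomial in the number of candidates, and our models have exponentially many. In one dimension, Chen et al. (2016) recover Fourier-sparse signals without separation, and Avron et al. (2019) give a sampling design that works for every spectral measure.

**Tools we build on:** Exploiting unknown recurrences goes back to Prony; see Ostrovsky et al. (2016) for a statistical treatment. Our compression step is the maximal-volume cross approximation of Goreinov and Tyrtyshnikov (2001). Its recursive use resembles tensor-train cross approximation (Oseledets and Tyrtyshnikov, 2010). The eigenvalue averaging in Proposition 1 is the argument of Wegner (1981). Our last phase combines barycentric spanners (Awerbuch and Kleinberg, 2008) with misspecified phased elimination (Lattimore et al., 2020). What we add is an $L^4$ form of the Wegner estimate for one sample path, and a correction step that uses it to stop errors from compounding.

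## 4 Design

### 4.1 Hidden additive decomposition

**Assumption 1.** For at most $M$ unknown matrices $A_i\in\mathbb R^{d\times D}$, whose rows have $\ell_1$-norm at most $\ell$, where $\ell\ge1$,

$$k(x)=\frac1M\sum_i\exp\left(-\tfrac12|A_ix|_2^2\right).$$

Equivalently, $v(\theta)=M^{-1/2}\sum_iv^{(i)}(A_i\theta)$ for independent RBF processes $v^{(i)}$. Coordinate groups have $\ell=1$, and arbitrary unit-norm features have $\ell=\sqrt D$. Our second result needs only a tail condition.

**Assumption 2.** For some $L\ge1$ and every coordinate $j$, $\int e^{|\omega_j|/L}d\mu\le2$.

The algorithm receives $T$ and one integer

$$\Gamma\ge\max\{2,\;D,\;L,\;\gamma_T,\;\log T,\;1/\delta\},\tag{2}$$

where $\delta$ is the failure probability. We set $\eta=T^{-1/2}$ and write $a\lesssim a'$ if $a\le\Gamma^Ca'$. Throughout, $C,C_1,C_2,\dots$ are absolute constants.

### 4.2 Stencils

A *stencil* on $Q_\rho^I$ is a continuous family of measures $(c_y)_{y\in Q_\rho^I}$ supported on a common finite set $S$. It predicts $v(y)$ by $v(c_y)$. Three quantities describe it:

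- its *size*, $\max\{\#S,\sup_y|c_y|\}$;
- its *reach*, the least $R$ with $S\subseteq Q_R$;
- its *error*, $\operatorname{err}_p(c)=\sup_y\|[y]-c_y\|_p$.

The following operations need no queries.

**Interpolation.** On the segment $Q_\rho^{\{j\}}$, let $\iota^j_t$ be the Lagrange interpolation weights for the point $te_j$ at $50\Gamma^2$ Chebyshev nodes.

**Product.** Stencils $c',c''$ on disjoint blocks give the stencil $y'+y''\mapsto c'_{y'}*c''_{y''}$ on the union.

**Power.** The $n$-th power of $c$ is the stencil $y\mapsto(c_{y/n})^{*n}$ on $Q^I_{n\rho}$.

**Contraction.** For $y\in Q^I_{\rho/4}$, let $c^\downarrow_y$ be the image of $c_{4y}$ under $x\mapsto x/4$.

**Correction.** Number the coordinates of $I$ from $1$. Let $y_{\le j}$ keep the first $j$ of them, and put $y_{>j}=y-y_{\le j}$. With $g_0=[0]$ and $g_j=c_{y_{\le j}}$ for $j\ge1$, define

$$c_y^+=c_y+\sum_{j}\beta_j*c_{y_{>j}},\qquad \beta_j=g_{j-1}*\iota^j_{y_j}-g_j.\tag{3}$$

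Correction squares the error, at the price of a weaker norm. Under Assumption 1, contraction restores the stronger norm.

### 4.3 Learning structure from one sample path

The operations above increase the size of a stencil, so we must use data to shrink it again. This requires knowing which relations hold for the unknown kernel, although we observe only one function. The following result takes the place of the Hessian test. Let $u(x)=(v(x)+v(-x))/2$.

**Proposition 1.** *Suppose Assumption 2 and (2) hold. Fix $r\le1/2$, at most $D$ blocks $I$, and numbers $\lambda_I\ge\eta$. With probability at least $1-\delta/2$, for each of these blocks and every measure $b$ on $Q_r^I$,*

$$\|b\|_4^2\;\lesssim\;\lambda_I|b|^2+\lambda_I^{-1}\sup_{z\in Q_r^I}u(b*[z])^2.$$

Thus a relation satisfied by the translates of one sample is satisfied by the prior. The bound is uniform in $b$, so $b$ may depend on the data.

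**Compression.** We are given a continuous estimate $\tilde v$ on $Q_{2r}^I$ and a tolerance $\lambda$. Let $\tilde u$ be the even part of $\tilde v$, and let $\tau=\Gamma^{C_1}\lambda$. Choose $0\le n\le\Gamma+1$ and points $x_1,\dots,x_n,z_1,\dots,z_n\in Q_r^I$ to maximize

$$\tau^{-n}|\det G|,\qquad G_{ij}=\tilde u(x_i+z_j),$$

where the empty determinant is $1$. Return the stencil on $Q_r^I$, supported on the $x_i$, whose row of coefficients at $y$ is $(\tilde u(y+z_j))_j\,G^{-1}$.

### 4.4 Dependency Structure Search with stencils

The algorithm has a variant H for hidden features and a variant G for general kernels. We fix $r=1/54$.

**Algorithm 1: Extend$(c,n)$**

- Variant H: contract $c$, correct three times, and return the $4n$-th power.
- Variant G: correct $c$ once, and return the $n$-th power.

**Algorithm 2: DSS-Stencil**

1. Arrange the coordinates in a binary tree of height $\lceil\log_2D\rceil$. Give leaf $j$ the stencil $\iota^j$ on $Q_r^{\{j\}}$.
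2. Visit the internal nodes $I$ from the bottom up.
   - Let $c$ be Extend$(\cdot,2)$ applied to the product of the children's stencils.
   - Query each support point of $c$ exactly $N$ times, obtaining sample means $\bar v$.
   - Put $\tilde v(y)=\bar v(c_y)$ on $Q^I_{2r}$.
   - Give $I$ the compression of $\tilde v$ with tolerance $\lambda_I$.
3. Apply Extend$(\cdot,54)$ to the root's stencil. Let $\varphi(y)$ be the resulting coefficient vector at $y\in\Theta$.
4. Treat $v$ as a linear function of $\varphi$. Variant H runs phased elimination, and variant G interpolates (Appendices C and D).

The support of the stencil in step 3 may leave $\Theta$, but it is never queried. The proofs specify $N$ and $\lambda_I$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\Gamma$ be an integer with*

$$\Gamma\ge\max\left\{D,\;1/\delta,\;M(\ell+\log dT)^d\right\}.$$

*Variant H, run with parameter $\Gamma^4$, satisfies with probability at least $1-\delta$*

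$$R_T\le\Gamma^C\sqrt T.$$

The bound is uniform over the matrices $A_i$. Each node of the tree loses a polynomial factor in accuracy. The repeated corrections raise the error to a higher power, which cancels this loss.

**Theorem 2.** *Suppose Assumption 2 and (2) hold. With at most $T$ queries, variant G returns $\tilde v$ such that, with probability at least $1-\delta$,*

$$\sup_\Theta|\tilde v-v|\le\Gamma^{C\log 2D}\,T^{-1/2}.$$

*Exploring for $\lceil T^{2/3}\rceil$ steps and then committing gives $R_T\le\Gamma^{C\log2D}\,T^{2/3}$ with the same probability.*

Here the loss is paid once per level of the tree. The dimension then enters only through $\gamma_T$ and a quasi-polynomial factor. All proofs are in the appendices.

## 5 Validation

Our validation is mathematical, and we report no experiments.

### 5.1 Comparison with DSS-GP-UCB

**Corollary 1.** *Fix $p_g<1$ and $\delta$, and let $D\ge2$ and $D'\le D^{O(1)}$. Let $W\in\mathbb R^{D'\times D}$ be unknown, with rows of Euclidean norm at most one. Draw an unknown graph $G(D',p_g)$ on the features $W\theta$, and let $v$ be the sum of independent RBF processes on its maximal cliques. With probability at least $1-\delta$, noisy function values suffice for*

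$$R_T\le(D\log T)^{O(\log D)}\sqrt T.$$

The model of Rajpal et al. is the case $W=\mathbf I$, up to rescaling the domain. We retain the form of their bound, with a larger constant in the exponent. We need neither the Hessian nor the coordinates in which the graph lives.

### 5.2 Ablation of the Gaussian prior

For $s\in\{\pm1\}^D$, let $k_s(x)=\exp(-\langle s,x\rangle^2/2D)$. This kernel satisfies Assumption 1 with $M=d=1$ and $\ell=\sqrt D$.

**Theorem 3.** *Let $\sigma=1$, let $D$ be large, and let $T\le e^{D/40}$. There exist*

*(a) functions $v_s$ of unit norm in the RKHS of $k_s$, and*

*(b) centered stationary processes $v_s$ with covariance $k_s$,*

*such that, in either case, every algorithm has $P(R_T\ge T/2)\ge10^{-3}$ for some $s$.*

Part (a) is the standard ridge construction (cf. Doerr and Mayer, 2021). Part (b) shows that stationarity and second moments do not suffice either. Theorem 1 is therefore an exponential separation between the GP prior and both alternatives.

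## 6 Conclusion

Under a Gaussian prior, additive RBF structure in arbitrary linear features can be exploited from function values alone, at polynomial cost. Our bounds count queries. The exponents $C$ are large, and compression requires global maximization of explicit functions, so we make no claim about running time. Kernels of finite smoothness, such as Matérn kernels, are not covered. Whether the factor $\log D$ in the exponent of Theorem 2 can be removed remains open.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- F. A. Ba, O. Melnyk, C. Wald, G. Steidl. Sparse additive function decompositions facing basis transforms. arXiv:2403.15563, 2024.
- X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. FOCS, 2016.
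- J. Djolonga, A. Krause, V. Cevher. High-dimensional Gaussian process bandits. NeurIPS, 2013.
- B. Doerr, S. Mayer. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. J. Complexity, 2021.
- S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math., 2001.
- K. Kandasamy, J. Schneider, B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. ICML, 2015.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- C.-L. Li, K. Kandasamy, B. Póczos, J. Schneider. High dimensional Bayesian optimization via restricted projection pursuit models. AISTATS, 2016.
- A. Liu. Provably extracting the features from a general superposition. arXiv:2512.15987, 2025.
- I. Oseledets, E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. Linear Algebra Appl., 2010.
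- D. Ostrovsky, Z. Harchaoui, A. Juditsky, A. Nemirovski. Structure-blind signal recovery. NeurIPS, 2016.
- M. Rajpal, L. G. Tran, Y. Zhang, B. K. H. Low. Dependency structure search Bayesian optimization for decision making models. arXiv:2308.00629, 2023.
- P. Rolland, J. Scarlett, I. Bogunovic, V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. AISTATS, 2018.
- J. Sandberg, M. Haghir Chehreghani. Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226, 2025.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
- F. Wegner. Bounds on the density of states in disordered systems. Z. Phys. B, 1981.
- J. Ziomek, M. Adachi, M. Osborne. Time-varying Gaussian process bandits with unknown prior. AISTATS, 2025.

## A On the Applicability of Assumption 2 to Hidden Features

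Under Assumption 1, $\mu$ is $1/M$ times the sum of the laws of $A_i^\top\xi$, where $\xi\sim\mathcal N(0,\mathbf I_d)$.

**Lemma 1.** *In the setting of Theorem 1, Assumption 2 holds with $L=2\ell\sqrt d$, and $\Gamma^4$ satisfies (2).*

*Proof.* Each coordinate of $A_i^\top\xi$ is a centered Gaussian with variance at most $d\ell^2$. Since $\mathbb E e^{|Z|/2}<2$ for a standard normal $Z$, Assumption 2 holds. Also $2^d\le\Gamma$, so $L\le\Gamma^3$.

In one variable,

$$e^{-(z-z')^2/2}=\sum_{n\ge0}\phi_n(z)\phi_n(z'),\qquad \phi_n(z)=e^{-z^2/2}z^n/\sqrt{n!}.$$

For $|z|\le\ell$, the tail $\sum_{n\ge j}\phi_n(z)^2$ is a Poisson tail and is at most $e^{\ell^2}2^{-j}$. Truncate each of the $d$ factors of each component at

$$j=\lceil2\ell^2+\log_2dT\rceil\le(\ell+\log dT)^3.$$

On $\Theta$, this splits the kernel into a part of rank at most $Mj^d$ and a positive semidefinite part with diagonal at most $1/T$. Hence $2\gamma_T\le Mj^d\log(1+T)+1\le2\Gamma^4$. ∎

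From now on we rename $\Gamma^4$ as $\Gamma$ in this setting, so (2) always holds.

**Lemma 2 (contraction).** *In the setting of Theorem 1, a stencil $c$ on $Q_r^I$ with reach at most $1$ and size $\lesssim1$ satisfies $\operatorname{err}_{16}(c^\downarrow)\lesssim\operatorname{err}_2(c)+\eta$.*

*Proof.* Let $b=[4y]-c_{4y}$, which is supported in $\Theta$. The transform of $[y]-c^\downarrow_y$ is $\hat b(\omega/4)$. Fix $i$ and put $h(\xi)=\hat b(A_i^\top\xi)$, so that $\mathbb E|h(\xi)|^2\le M\|b\|_2^2$.

Let $\phi$ be the density of $\mathcal N(0,\mathbf I_d/2)$, and let $g(w)=\sum_xb_x\phi(w-A_ix)$. Then

$$\int e^{i\langle\xi,w\rangle}g(w)\,dw=h(\xi)e^{-|\xi|_2^2/4}.$$

By Plancherel's theorem, $\int g^2\le M\|b\|_2^2$. Put $t=\sqrt{\log dT}$. The integral of $|g|$ outside $[-\ell-t,\ell+t]^d$ is at most $2de^{-t^2}|b|=2|b|/T$. Applying Cauchy–Schwarz inside this box gives

$$\int|g|\le(2\ell+2t)^{d/2}\sqrt M\,\|b\|_2+2|b|/T\lesssim\|b\|_2+\eta.$$

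Since $|h(\xi)|\le e^{|\xi|_2^2/4}\int|g|$, we obtain

$$\mathbb E|h(\xi/4)|^{16}\le\Big(\int|g|\Big)^{16}\,\mathbb Ee^{|\xi|_2^2/4}=2^{d/2}\Big(\int|g|\Big)^{16}.$$

Averaging over $i$ completes the proof. ∎

## B Proof of Proposition 1

We first reduce the domain to a deterministic finite set. On that set, the matrix of values $u(x-x')$ moves in a positive semidefinite direction as one Gaussian coefficient varies. Each eigenvalue therefore passes zero at most once.

**Lemma 3.** *Every compact $Q\subseteq\Theta$ contains a deterministic set $X$, with $\#X\le\Gamma$ and nonsingular kernel matrix $\mathbf K_X$, with the following property. Each $y\in Q$ has a measure $a_y$ on $X$ such that $|a_y|\le\Gamma$ and $\|[y]-a_y\|_2\lesssim\eta$.*

*Proof.* Put $n=\Gamma+1$. If $T<2n$, the empty set works. Otherwise let $m=\lfloor T/n\rfloor$. Choose $X$ to maximize $(m/8)^{\#X}\det\mathbf K_X$ among sets of at most $n$ points. The maximum is at least $1$, the value of the empty set.

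If $\#X=n$, repeating each point $m$ times gives

$$\gamma_T\ge\tfrac12\log\det(m\mathbf K_X)\ge\tfrac n2\log8>\Gamma,$$

a contradiction. So $\#X\le\Gamma$.

Let $a_y$ be the orthogonal projection of $[y]$, in $\|\cdot\|_2$, onto the measures on $X$. Appending $y$ to $X$ multiplies the determinant by $\|[y]-a_y\|_2^2$. By maximality this is at most $8/m\lesssim\eta^2$. Replacing a point $x$ by $y$ multiplies the determinant by at least the square of the coefficient of $x$ in $a_y$. Hence every coefficient lies in $[-1,1]$. ∎

**Lemma 4.** *With probability at least $1-\delta/4$, every measure $b$ on $Q_{27}$ satisfies*

$$|v(b)|\lesssim\|b\|_2+\eta|b|.$$

*On this event the same bound holds for $u(b)$, and $\sup_\Theta|v|\lesssim1$.*

*Proof.* Apply Lemma 3 to $\Theta$, and let $X'$ be the $27$-fold sumset of $X$. For $y\in Q_{27}$, the measure $(a_{y/27})^{*27}$ is supported on $X'$. Telescoping with (1) shows that its $\|\cdot\|_2$-distance from $[y]$ is $\lesssim\eta$.

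Write $v=v_1+v_2$, where $v_1$ is the conditional mean given the values on $X'$. Then $|v_1(b)|\le|g|_2\|b\|_2$ for a standard Gaussian vector $g$ of dimension at most $\Gamma^{27}$.

On $Q_{27}$, the process $v_2$ has pointwise standard deviation $\lesssim\eta$. Assumption 2 gives $\int\omega_j^2d\mu\le4L^2$, so the increments of $v_2$ have standard deviation at most $2L\sum_j|y_j-y_j'|$. Dudley's entropy bound now gives $\mathbb E\sup_{Q_{27}}|v_2|\lesssim\eta$, because $D$, $L$ and $\log T$ are at most $\Gamma$.

Markov's inequality for $|g|_2$ and $\sup|v_2|$ proves the first claim. Reflecting $b$ preserves $|b|$ and $\|b\|_2$, which gives the claim for $u$. ∎

*Proof of Proposition 1.* Fix a block, and write $Q=Q_r^I$ and $\lambda=\lambda_I$. Take $X$ from Lemma 3 and put $n=\#X$. We identify measures on $X$ with vectors in $\mathbb R^n$. If $n=0$, only Step 3 is needed.

*Step 1: a positive form that dominates the $L^4$ norm.* By Auerbach's lemma, $(\mathbb R^n,\|\cdot\|_4)$ has a basis of unit vectors $b_1,\dots,b_n$ in which every coordinate of any $b$ is at most $\|b\|_4$ in absolute value. Let $f_0=(\sum_i|\hat b_i|)^2$. Then

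$$|\hat b|^2\le\|b\|_4^2f_0,\qquad 0<\|f_0\|_{L^2(\mu)}\le n^2.$$

Put $f=f_0/\|f_0\|_{L^2(\mu)}$ and $F_{xx'}=\int f(\omega)\cos\langle\omega,x-x'\rangle\,d\mu$. Then $b^\top Fb=\int f|\hat b|^2d\mu$, so $F\succeq0$. Moreover $\|b\|_4^4\le\|b\|_4^2\int f_0|\hat b|^2d\mu$, and hence

$$\|b\|_4^2\le n^2\,b^\top Fb.\tag{4}$$

*Step 2: eigenvalue averaging.* Let $H_{xx'}=u(x-x')$ for $x,x'\in X$. This matrix is symmetric. The covariance of $u$ is $\int\cos\langle\omega,x\rangle\cos\langle\omega,x'\rangle\,d\mu$. So $u(x)$ can be realized as $\mathcal W(\cos\langle\cdot,x\rangle)$, where $\mathcal W$ is Gaussian white noise on real $L^2(\mu)$.

Splitting off $t=\mathcal W(f)$ gives $H=H_0+tF$, where $t\sim\mathcal N(0,1)$ is independent of $H_0$. For fixed $H_0$,

$$\frac{d}{dt}\operatorname{tr}\arctan(H/\lambda)=\operatorname{tr}\left(F\,\lambda(\lambda^2\mathbf I+H^2)^{-1}\right)\ge0.$$

The function being differentiated ranges over an interval of length at most $\pi n$. The density of $t$ is at most $(2\pi)^{-1/2}$. So the trace on the right has expectation at most $2n$.

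With probability at least $1-\delta/4D$, this trace is at most $8Dn/\delta$. In that case

$$F\preceq(8Dn/\delta)(\lambda\mathbf I+H^2/\lambda).$$

Together with (4), every measure $b'$ on $X$ then satisfies

$$\|b'\|_4^2\lesssim\lambda|b'|^2+\lambda^{-1}\max_{x\in X}u(b'*[-x])^2.\tag{5}$$

*Step 3: all measures on $Q$.* Given $b$, let $b'=\sum_yb_ya_y$. Then $|b'|\le\Gamma|b|$ and $\|b-b'\|_2\lesssim\eta|b|$. By (1), $\|b-b'\|_4^2\lesssim\eta|b|^2$. On the event of Lemma 4, $|u((b-b')*[-x])|\lesssim\eta|b|$ for all $x\in X$.

Since $-X\subseteq Q$ and $\eta\le\lambda$, the claimed inequality follows from (5) and the triangle inequality. A union bound over the blocks and Lemma 4 completes the proof. ∎

## C Proof of Theorem 1

We bound the effect of each operation and then induct over the tree. Lemmas 5–7 use only Assumption 2 and (2).

**Lemma 5 (interpolation).** *For $\rho\le1$, the stencil $\iota^j$ has size at most $50\Gamma^2$, and $\operatorname{err}_{16}(\iota^j)\lesssim\eta$.*

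*Proof.* Let $m=50\Gamma^2$. The Lebesgue constant of $m$ Chebyshev nodes is at most $m$, which gives the size.

If $|\omega_j|\le m/e$, the real and imaginary parts of $t\mapsto e^{i\omega_jt}$ each have interpolation error at most $2(|\omega_j|/2)^m/m!\le2^{1-m}$. The remaining frequencies have $\mu$-measure at most $2e^{-m/(eL)}\le2T^{-16}$, and there the error is at most $m+1$. ∎

**Lemma 6 (operations).** *Products, powers of bounded order and corrections map stencils of size $\lesssim1$ to stencils of size $\lesssim1$. For such stencils:*

1. *The $\operatorname{err}_p$ of a product or power is $\lesssim$ the largest $\operatorname{err}_p$ of its inputs. The $n$-th power multiplies the reach by at most $n$.*
2. *Let $c$ be a stencil on $Q_\rho^I$, with $\rho\le1$, whose reach is at most $R\ge\rho$. Then $c^+$ has reach at most $3R$, and for $p\le8$,*
$$\operatorname{err}_p(c^+)\lesssim\operatorname{err}_{2p}(c)^2+\eta.$$

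*Proof.* Sizes and reaches are read off from the definitions. Part 1 follows by replacing one factor at a time and using (1).

For part 2, telescoping gives

$$[y]-c_y=\sum_j\big(g_{j-1}*[y_je_j]-g_j\big)*[y_{>j}].$$

Subtracting the sum in (3) yields

$$[y]-c_y^+=\sum_j\beta_j*\big([y_{>j}]-c_{y_{>j}}\big)+\sum_jg_{j-1}*\big([y_je_j]-\iota^j_{y_j}\big)*[y_{>j}].$$

By Lemma 5, the second sum has $\|\cdot\|_p\lesssim\eta$. For the first sum, write

$$\beta_j=(g_{j-1}-[y_{\le j-1}])*\iota^j_{y_j}+[y_{\le j-1}]*(\iota^j_{y_j}-[y_je_j])+([y_{\le j}]-g_j).$$

This shows that $\|\beta_j\|_{2p}\lesssim\operatorname{err}_{2p}(c)+\eta$. The middle inequality of (1), together with $\operatorname{err}_{2p}(c)\lesssim1$, completes the proof. ∎

Let $c$ be a stencil on $Q_r^I$ with reach at most $r$ and size $\lesssim1$. By Lemmas 2 and 6, Extend$(c,n)$ with $n\le54$ is a stencil on $Q^I_{nr}$. Its size is $\lesssim1$, its reach is at most $27nr$, and

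$$\operatorname{err}_2\lesssim\operatorname{err}_2(c)^8+\eta\quad\text{(variant H)},\qquad\operatorname{err}_2\lesssim\operatorname{err}_4(c)^2+\eta\quad\text{(variant G)}.\tag{6}$$

In variant H, the three corrections pass through the norms $p=16,8,4,2$.

**Lemma 7 (compression).** *Compression always returns a stencil supported in $Q_r^I$, of size at most $\Gamma+1$. On the events of Lemma 4 and Proposition 1, if $|\tilde v-v|\le\lambda_I$ on $Q_{2r}^I$, this stencil has $\operatorname{err}_4\lesssim\sqrt{\lambda_I}$.*

*Proof.* Write $\lambda=\lambda_I$. The maximum is at least $1$, so $G$ is invertible. By Cramer's rule, the coefficient of $x_i$ in $c_y$ is the factor by which $\det G$ changes when $x_i$ is replaced by $y$. Its absolute value is therefore at most $1$. This proves the first claim.

Suppose that $n=\Gamma+1$. By Lemmas 3 and 4, $\tilde u(x+z)$ differs by $\lesssim\lambda$ from $u(a_x*[z])$. As a function of $(x,z)$, the latter has rank at most $\Gamma$. So the least singular value of $G$ is $\lesssim\lambda$, with an exponent that does not depend on $C_1$.

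On the other hand, maximality bounds every minor of order $n-1$ by $|\det G|/\tau$. So the entries of $G^{-1}$ are at most $1/\tau$ in absolute value, and the least singular value is at least $\tau/n$. For $C_1$ large this is a contradiction. Hence $n\le\Gamma$.

Now let $b=[y]-c_y$. By the Schur complement formula, appending the pair $(y,z)$ multiplies $\det G$ by $\tilde u(b*[z])$. Maximality gives $|\tilde u(b*[z])|\le\tau$ for every $z\in Q_r^I$. Therefore $|u(b*[z])|\lesssim\lambda$, and Proposition 1 gives $\|b\|_4^2\lesssim\lambda$. ∎

**Facts common to both variants.** Every stencil stored at a node has size at most $50\Gamma^2$, so the exponents hidden in $\lesssim$ do not depend on the node. The product of two children has reach at most $r$, because their blocks are disjoint. The stencil queried in step 2 thus has reach at most $54r=1$, and all queries lie in $\Theta$.

The algorithm forms $\lesssim1$ sample means in total, including those of step 4 described below. Given $v$ and the past, a mean of $N'$ repetitions has a centered Gaussian error of variance at most $1/N'$. With probability at least $1-\delta/4$, every such error is $\lesssim N'^{-1/2}$.

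We work on this event and on those of Lemma 4 and Proposition 1. Together they have probability at least $1-\delta$. The tolerances $\lambda_I$ below are deterministic, as Proposition 1 requires.

By Lemma 4, the stencil $c$ of step 2 satisfies

$$\sup_{Q^I_{2r}}|\tilde v-v|\lesssim\operatorname{err}_2(c)+\eta+N^{-1/2}.\tag{7}$$

The stencil $c$ of step 3 has reach at most $27$. Let $w$ list the values of $v$ on its support. Lemma 4 gives

$$\epsilon:=\sup_\Theta|v-\langle w,\varphi\rangle|\lesssim\operatorname{err}_2(c)+\eta.\tag{8}$$

The feature map $\varphi$ is continuous and has dimension $q\lesssim1$.

**Lemma 8 (interpolation with features).** *For any nonempty compact $\Theta'\subseteq\Theta$, querying at most $q$ points of $\Theta'$, each $N'$ times, yields a continuous $\tilde v$ with $\sup_{\Theta'}|\tilde v-v|\lesssim\epsilon+N'^{-1/2}$.*

*Proof.* Choose points $x_i\in\Theta'$ whose features form a basis of maximal volume for the span of $\varphi(\Theta')$. If the span is zero, take any one point and the coefficient zero. By Cramer's rule, $\varphi(y)=\sum_i\alpha_i(y)\varphi(x_i)$ with continuous coefficients $|\alpha_i|\le1$.

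Put $\tilde v(y)=\sum_i\alpha_i(y)\bar v(x_i)$. Its error is at most $(q+1)\epsilon$ plus $q$ times the largest error of a sample mean. ∎

*Proof of Theorem 1.* We may assume that $T\ge\Gamma^{C_2}$ for a large constant $C_2$. Otherwise $R_T\le2T\sup_\Theta|v|\lesssim1$.

Take $N=\lceil\sqrt T\rceil$ and $\lambda_I=\Gamma^{C_3}T^{-1/4}$. We claim that the stencil at every node has

$$\operatorname{err}_4\le T^{-1/16}.$$

For leaves this follows from Lemma 5. Suppose it holds for the children of $I$. Their product has $\operatorname{err}_2\lesssim T^{-1/16}$, so by (6) its extension has $\operatorname{err}_2\lesssim T^{-1/2}$. By (7), $|\tilde v-v|\le\lambda_I$ for a suitable $C_3$. Lemma 7 then gives $\operatorname{err}_4\lesssim T^{-1/8}$. This is at most $T^{-1/16}$ once $C_2$ is large, which proves the claim.

By (6) and (8), $\epsilon\lesssim T^{-1/2}$. The search has used $\lesssim\sqrt T$ queries, each with regret $\lesssim1$.

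In step 4, start from $\Theta_1=\Theta$. In round $j$, apply Lemma 8 to $\Theta_j$ with $N'=4^j$. The estimate $\tilde v_j$ has error at most $\Delta_j=\Gamma^{C_4}(2^{-j}+T^{-1/2})$. Keep the compact set

$$\Theta_{j+1}=\{y\in\Theta_j:\ \tilde v_j(y)\ge\max_{\Theta_j}\tilde v_j-2\Delta_j\}.$$

A maximizer of $v$ is never removed, so every point of $\Theta_{j+1}$ has regret at most $4\Delta_j$. The first round costs $\lesssim1$. Round $j+1$ starts only if $4^j\le T$, and it costs at most

$$q\,4^{j+1}\cdot4\Delta_j\lesssim2^j+4^jT^{-1/2}.$$

Summing over the rounds gives $R_T\lesssim\sqrt T$. ∎

## D Proof of Theorem 2

Take $N=\lfloor T/\Gamma^{C_5}\rfloor$, with $C_5$ large enough that the search and one application of Lemma 8 with $N'=N$ use at most $T$ queries. If $N=0$, the output $\tilde v=0$ suffices by Lemma 4. Otherwise $N^{-1/2}\lesssim\eta$.

By Lemmas 5–7, (6) and (7), there is an absolute constant $a$ with three properties.

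- Leaves have $\operatorname{err}_4^2\le\Gamma^a\eta$.
- If both children of $I$ have $\operatorname{err}_4^2\le E$, then $|\tilde v-v|\le\Gamma^a(E+\eta)$ on $Q^I_{2r}$.
- If $|\tilde v-v|\le\lambda_I$ on $Q^I_{2r}$, then the stencil at $I$ has $\operatorname{err}_4^2\le\Gamma^a\lambda_I$.

At a node of height $h$, set $\lambda_I=\Gamma^{(2a+1)h}\eta$. Induction on $h$ gives $\operatorname{err}_4^2\le\Gamma^{a+(2a+1)h}\eta$.

The root has height $\lceil\log_2D\rceil$, so (6) and (8) give $\epsilon\le\Gamma^{C\log2D}\eta$. Lemma 8 with $\Theta'=\Theta$ and $N'=N$ proves the first assertion.

Condition (2) persists when $T$ is replaced by $\lceil T^{2/3}\rceil$. Reconstruct $v$ with that budget, and then play a maximizer of $\tilde v$. Exploration costs $\lesssim T^{2/3}$. Each later step costs at most $2\sup_\Theta|\tilde v-v|\le2\Gamma^{C\log2D}T^{-1/3}$. Enlarging $C$ proves the second assertion. ∎

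## E Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Let $d=\lceil1+2\log_{1/p_g}(2D'/\delta)\rceil=O(\log D)$. The probability that a clique of size $d$ exists is at most $(D'p_g^{(d-1)/2})^d\le\delta/2$. If none exists, there are at most $M=(D'+1)^d$ maximal cliques.

Condition on such a graph. Then $v/\sqrt M$ satisfies Assumption 1 with $\ell=\sqrt D$, where each $A_i$ consists of the rows of $W$ in one clique, padded with zero rows. Apply Theorem 1 with failure probability $\delta/2$, and multiply the regret by $\sqrt M$. ∎

*Proof of Theorem 3.* In both cases we take $v_s(x)=g(\langle s,x\rangle/\sqrt D)$. The argument of $g$ ranges over $[-\sqrt D,\sqrt D]$. Call $g$ *hidden* if its maximum on this interval is at least $1$ and $|g|\le e^{-D/20}$ on $[-\sqrt D,\sqrt D/2]$.

For (a), take $g(t)=e^{-(t-\sqrt D)^2/2}$. This function is hidden, and $v_s=k_s(\cdot-s)$ has unit RKHS norm.

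For (b), take

$$g(t)=(2D/\pi)^{1/4}\sum_j\pm e^{-(t-t_j)^2},$$

where the $t_j$ form a Poisson process of rate $D^{-1/2}$ and the signs are independent and uniform. This process is centered and stationary. By Campbell's formula its covariance is $e^{-t^2/2}$.

With probability $e^{-4}/8$, exactly one $t_j$ lies in $[-2\sqrt D,2\sqrt D]$, it lies in $[\frac34\sqrt D,\sqrt D]$, and its sign is positive. The points outside $[-2\sqrt D,2\sqrt D]$ contribute a function whose supremum norm on $[-\sqrt D,\sqrt D]$ has expectation at most $e^{-D}$. Hence, for large $D$, $g$ is hidden with probability at least $2\cdot10^{-3}$.

Fix a hidden $g$ and draw $s$ uniformly. Compare the algorithm's run with its run on $v=0$, whose queries are independent of $s$. By Hoeffding's inequality, each query of the latter run satisfies $\langle s,\theta_t\rangle>D/2$ with probability at most $e^{-D/8}$. At any other query, the two laws of the observation differ by at most $e^{-D/20}$ in total variation.

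Couple the two runs step by step. With probability at least $1-T(e^{-D/8}+e^{-D/20})=1-o(1)$, they agree and every query has regret at least $1/2$. Averaging over $g$ and $s$, and then fixing a suitable $s$, completes the proof. ∎
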